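# Existence of Optimal Controls for Two-Mode Switched Linear Systems Is Complete Analytic

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal control problem with a nonconvex control set need not have a solution, and an algorithm may miss a solution that does exist. This paper shows that neither difficulty can be removed, even for the minimization of a linear terminal cost by measurable switching between two fixed rational nilpotent matrices of large size. The initial states from which the infimum is attained form an analytic set that is not Borel, and the rational ones form a $\Sigma^1_1$-complete set. There is a rational initial state for which optimal controls exist, yet no computable minimizing sequence whose steps tend to zero has an accumulation point in $L_1$.

## 1. Introduction

Many engineering systems are operated by switching. A valve is open or shut, a converter is in one of two circuit configurations, and the designer chooses only when one regime gives way to the other. Such tasks lead to problems of the form

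$$\inf\{\phi(x(1)) \mid \dot x=h(x,u),\ x(0)=x_0,\ u(t)\in\Omega\}, \tag{1.1}$$

where $\Omega$ is compact but not convex. Algorithms for (1.1) are justified by theorems about the accumulation points of their iterates. Polak and Wardi [1] observed that these theorems can be empty for two reasons: the problem may have no solution, or the algorithm may fail to approach the solutions that it has. They therefore developed optimality conditions for sequences. Their observation raises two questions. Can one tell from the data whether a solution exists? When one does exist, can a better algorithm be relied upon to have accumulation points?

Existence is known under convexity of the velocity sets [2], under linearity in the state [3], and for certain concave costs [4]. A condition of Palais–Smale type has been proposed recently [5]. In the other direction, bang-bang reachable sets of bilinear systems need not be closed [6], and reachable sets need not be subanalytic [7]. For polynomial programs in finite dimensions, attainment is decidable but NP-hard [8]. Many control questions over unbounded horizons are undecidable [9, 10]. Higher degrees of undecidability occur for discontinuous vector fields [11, 12] and for automata [13, 14]. We know of no earlier determination of the complexity of existence for (1.1) with polynomial data.

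We answer both questions negatively for the problem

$$P(X_0):\quad \inf\{\langle c,X(1)\rangle \mid \dot X=A_{u(t)}X,\ X(0)=X_0,\ u(t)\in\{0,1\}\}, \tag{1.2}$$

which has no state or endpoint constraints. We construct one pair of strictly triangular rational matrices $A_0,A_1$ and one rational vector $c$ with the following properties.

First, every analytic subset of an interval is the set on which the infimum is attained along some polynomial curve of initial states. For rational initial states, existence is $\Sigma^1_1$-complete, so it remains undecidable with an oracle for all of arithmetic. No problem of the form (1.2) can be more complex in either sense. The time-reversed system has a reachable set that is not Borel (Theorem 5.1).

Second, there is a curve of initial states, all of which have optimal controls, on which every algorithm fails somewhere. If the iterates are Borel functions of the initial state and a random seed, then at uncountably many points of the curve they almost surely do not form a relatively compact minimizing sequence. If they are minimizing and their steps tend to zero, they have no accumulation point at all. A single rational initial state defeats all computable sequences in the same way (Theorem 5.2).

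We also treat linear systems with a convex quadratic cost, where $\Omega$ is a finite union of polytopes. There the obstruction to relative compactness applies even to algorithms that seek only to satisfy the Maximum Principle. In all our examples the optimal value is known to be zero, so the difficulty lies entirely in attainment.

Several tools are borrowed: stacks stored in real numbers [15], computations on shrinking time scales [11, 12], recurrence as a source of $\Sigma^1_1$-hardness [13, 14], storage of a finite set by its power sums [16], and linearization by monomials [17]. The failure of Borel selection is familiar from dynamic programming [18]. The main new step is in Section 3, where two polynomial vector fields and a polynomial cost force an arbitrary measurable switching law to carry out an infinite computation.

## 2. Analytic Sets and Register Machines

An *ordinary control* is a measurable function with values in $\Omega$. All our systems are affine in $u$; in (1.2) we put $A_u=(1-u)A_0+uA_1$. A *relaxed control* can therefore be taken to be a measurable function with values in $\operatorname{co}\Omega$. The relaxed controls form a weak\* compact metrizable set, the ordinary controls are dense in it, and the cost is jointly continuous in the relaxed control and the initial state [19].

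Optimal controls and minimizing sequences are ordinary unless we say otherwise. Distances and accumulation points refer to $L_1$. A sequence without accumulation points in $L_1$ has none in any $L_p$, $1\le p\le\infty$.

Let $I=[-1,1]$, and let $\mathcal N$ be the space of sequences $\alpha=(\alpha_1,\alpha_2,\dots)$ of nonnegative integers. A *basic open set* in $I^d\times\mathcal N$ is specified by an open rational box and a finite initial segment. A set $C\subset I^d\times\mathcal N$ is *effectively closed* if its complement is the union of a list of basic open sets printed by a program. We write $C_a=\{\alpha\mid(a,\alpha)\in C\}$.

The *analytic* subsets of $I^d$ are the projections of closed subsets of $I^d\times\mathcal N$. A set of integers is $\Sigma^1_1$ if it is defined by "there exists $\alpha\in\mathcal N$" followed by an arithmetical condition. Such a set is $\Sigma^1_1$-*complete* if every $\Sigma^1_1$ set reduces to it by a computable map. We use two classical facts.

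**(F1)** There are analytic sets $S_0,S_1$ with union $I$ such that no Borel set $Z$ satisfies $Z\subset S_0$ and $I\setminus Z\subset S_1$. In particular, $S_0$ is not Borel. This is the failure of Borel separation for coanalytic sets [20, §35.A].

**(F2)** Let $K_1,K_2,\dots$ be the standard enumeration of the effectively closed subsets of $\mathcal N$. Then $\{k\mid K_k\ne\emptyset\}$ is $\Sigma^1_1$-complete, and some nonempty $K_k$ has no hyperarithmetical member (Kleene; see [21, Ch. 16]).

**Definition 2.1:** A family $\{P_a\}_{a\in I^d}$ of optimal control problems *represents* $C$ if

i) every $P_a$ has infimum zero;

ii) $P_a$ has an optimal control if and only if $C_a\neq\emptyset$;

iii) one program, given arbitrarily accurate $L_1$ approximations of an optimal control $u$ of any $P_a$, prints a sequence $\Psi(u)\in C_a$ that depends only on $u$. □

Being computable, $\Psi$ is continuous on its domain.

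**Definition 2.2:** A *machine* with $D$ registers is a finite directed graph with an initial vertex $q_0$ and a marked vertex $q_*$. Each edge $e$ carries a map $T_e:\mathbb R^D\to\mathbb R^D$ that acts on each coordinate by a nonconstant rational affine function. A *run* from $\xi^0\in I^D$ is an infinite path $e_0,e_1,\dots$ from $q_0$ such that all the points $\xi^{k+1}=T_{e_k}\xi^k$ lie in $I^D$. It is *recurrent* if it visits $q_*$ infinitely often. □

**Proposition 2.1:** Let $C\subset I^d\times\mathcal N$ be effectively closed. There is a machine with $D=d+2$ registers such that, for every $a\in I^d$, there is a run from $(a,-1,-1)$, and there is a recurrent one if and only if $C_a\ne\emptyset$. An element of $C_a$ can be computed from the edges of any recurrent run.

**Proof:** A register with value $\sum_{j\ge1}2\sigma_j3^{-j}$, $\sigma_j=\pm1$, serves as a stack. The map $\xi\mapsto(\xi+2\sigma)/3$ pushes the symbol $\sigma$. The map $\xi\mapsto3\xi-2\sigma$ pops it, and leaves $I$ unless $\sigma=\sigma_1$. The last two registers thus form an initially blank tape, and the graph can simulate any nondeterministic Turing machine.

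A digit $\sigma=\pm1$ is read from an input register by the map $\xi\mapsto2\xi-\sigma$. At least one choice of $\sigma$ is always possible. After $k$ digits have been read from each input register, they specify a closed dyadic cube $Q_k\ni a$ of side $2^{1-k}$.

The machine works in rounds. In round $k$ it guesses $\alpha_k$ by a counting loop that it may leave at any time, and reads one more digit from each input register. It then tests whether $Q_k\times\{\text{extensions of }(\alpha_1,\dots,\alpha_k)\}$ lies in one of the basic open sets printed during the first $k$ steps of the program for the complement of $C$. If so, it enters an endless loop that avoids $q_*$. Otherwise it visits $q_*$ and begins the next round.

All the tests are passed exactly when $(a,\alpha)\in C$. Staying in the first counting loop gives a run for every $a$. □

We may assume that every run begins with the same two edges $e_0,e_1$, that these carry the identity map, and that neither starts at $q_*$.

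Next we turn recurrence into an equation. Add to the machine an *idle* loop at $q_*$ carrying the identity map. Put $\lambda_e=1$ for this loop and $\lambda_e=9/10$ for all other edges.

**Definition 2.3:** A *timed run* is a run of the enlarged machine. Its *scales* are $r_0=1$, $r_{k+1}=\lambda_{e_k}r_k$, and its *duration* is $\sum_k r_k$. □

**Proposition 2.2:** A timed run without idle edges has duration $10$. Deleting the idle edges from a timed run of duration $31/3$ gives a recurrent run, and every recurrent run arises in this way.

**Proof:** A timed run of finite duration has infinitely many non-idle edges. If $n_j$ idle edges directly follow the $j$th of these, the duration is

$$10+\sum_j n_j(9/10)^j. \tag{2.1}$$

Since $1/3$ is not a terminating decimal, the value $31/3$ requires infinitely many nonzero $n_j$.

Conversely, suppose a run is at $q_*$ after $j$ edges for infinitely many $j$. At each such $j$, take the largest $n_j$ that keeps the partial sum of the series at most $1/3$. The remainder is then less than $(9/10)^j$, so the series sums to $1/3$. □

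## 3. Two-Mode Switched Systems

The construction can be pictured as a finite row of stones on the real line, together with a moving head. In mode 1 the head carries the leftmost stone to the right end of the row. In mode 0 it walks back empty. The gaps between the stones spell out a timed run, and the row shrinks to a point whose position is determined by the duration. The state will store the power sums of the positions of the stones.

Fix an effectively closed set $C$. For $a\in I^d$ put

$$\xi^0=\Big(\big(\tfrac{2a_i}{1+a_i^2}\big)_{i\le d},-1,-1\Big),\qquad \eta^0=\Big(\big(\tfrac{1-a_i^2}{1+a_i^2}\big)_{i\le d},0,0\Big). \tag{3.1}$$

The map $t\mapsto 2t/(1+t^2)$ is a homeomorphism of $I$, computable in both directions. Applying Proposition 2.1 to the corresponding image of $C$, we obtain a machine that has a recurrent run from $\xi^0$ exactly when $C_a\neq\emptyset$. We add the idle loop to it.

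Give the edges distinct rational labels $\nu(e)\in I$. Choose a rational $\varepsilon\in(0,1/100]$ such that $\varepsilon\|T_e^{\pm1}\xi\|_\infty\le1/100$ for all $e$ and all $\xi\in I^D$. Let $\kappa=19/20$.

**Definition 3.1:** The *block* with parameters $(e,r,\xi,\eta)$ is the vector

$$r\,\big(\kappa^2,\ \kappa,\ 1,\ \mathbf 1+\varepsilon\beta,\ \mathbf 1-\varepsilon\beta,\ \mathbf 1-\varepsilon\beta,\ \mathbf 1+\varepsilon\beta\big),\qquad \beta=(\nu(e),\xi,\eta)\in\mathbb R^{2D+1}. \tag{3.2}$$

The $\eta_i$ are its *slacks*, and the *circle equation* of $\eta_i$ is $\xi_i^2+\eta_i^2=1$. A *code* of a timed run from $\xi^0$ is a concatenation of blocks with parameters $(e_k,r_k,\xi^k,\eta^k)$, $k\ge0$, that satisfy all their circle equations, with $\eta^1=\eta^0$ as in (3.1). □

A block has length $B=8D+7$, and it determines its parameters when $r\ne0$. The sum of its entries is $\Lambda r$, where $\Lambda$ is a positive rational constant. Because of the sign pattern in (3.2), the sum of the entries weighted by their positions is also independent of $\beta$. For given $a$, all codes have the same two *initial blocks*. Put $N=2B$.

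**Definition 3.2:** Let $L\in\{N-1,N\}$. Take three consecutive edges $e',e,e''$ and concatenate the blocks with real parameters

$$(e',\,r/\lambda_{e'},\,T_{e'}^{-1}\xi,\,\eta'),\qquad(e,r,\xi,\eta),\qquad(e'',\,\lambda_er,\,T_e\xi,\,\eta'').$$

Select $L$ consecutive entries that include the whole middle block, and impose the circle equation of every slack that occurs in the selection. Let $V_L\subset\mathbb R^L$ be the set of all vectors so obtained, with $r\in\mathbb R$ arbitrary. Those with $r>0$ are *forward windows*, and their reversals are *backward windows*. □

**Proposition 3.1:** a) $V_L$ is the real zero set of a polynomial $F_L$ with rational coefficients. It consists of $0$, the forward windows and their negatives.

b) The entries of a window are positive, and the largest is less than $1.4$ times the smallest.

c) In a forward window, the ratio of an entry to its predecessor is $1/\kappa$ exactly at the second and third entries of a block. In a backward window this ratio is never $1/\kappa$.

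**Proof:** a) Fix the three edges and the selection. The quantities $r$, $r\xi_i$, and $r$ times each slack that occurs are rational linear forms in the selected entries. Each entry is in turn a rational linear combination of these forms. Impose these linear relations, together with the circle equations multiplied by $r^2$.

A real solution with $r\neq0$ is a vector of Definition 3.2. If $r=0$, the homogeneous circle equations force all the forms to vanish, so the solution is $0$. Thus $V_L$ is a finite union of real algebraic sets defined over $\mathbb Q$, and a product of sums of squares gives $F_L$.

b) The circle equations and the choice of $\varepsilon$ put every factor $1\pm\varepsilon\beta_i$ that occurs in $[0.99,1.01]$. The three scales differ by a factor of at most $1/0.81$. Finally, $1.01/(0.81\kappa^2)<1.4$.

c) The other ratios within a block lie in $(0.98,1.03)$. The ratio across a block boundary is at most $\kappa^2/0.99<0.92$. None of these equals $1/\kappa$ or $\kappa$. □

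**Proposition 3.2:** Let $\{g_j\}$ be an infinite sequence in which any $N$ consecutive terms form a forward or backward window.

a) If it is one-sided and begins with the initial blocks, it is a code of a timed run from $\xi^0$.

b) If it is two-sided, then $\sum_j g_j=\infty$.

**Proof:** Successive windows share $N-1$ terms, and any $N-1$ consecutive terms of a forward window contain the ratio $1/\kappa$. By Proposition 3.1(c), all the windows therefore have the same orientation. In case (a) it is forward. In case (b) we may assume so, after reversing the sequence.

Call $j$ a *start* if $g_{j+1}/g_j=g_{j+2}/g_{j+1}=1/\kappa$. Every window contains a start. By Proposition 3.1(c), the window beginning at a start $j$ consists of two whole blocks, so $j+B$ is also a start. These two blocks satisfy all their circle equations, and their edges, scales and registers are related as in one step of a timed run.

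From any start onward, the sequence thus describes a path with registers in $I^D$ and with nonincreasing positive scales. This proves (a). In case (b) there are starts arbitrarily far to the left, so $g_j$ does not tend to zero as $j\to-\infty$. □

Call a multiset of $N$ or $N+1$ real numbers *legal* if its elements are all equal, or if the gaps between them, taken in increasing order, form a forward or backward window. In the first case we call it *collapsed*. By Proposition 3.1, a real multiset $\{s_0,\dots,s_L\}$ is legal if and only if

$$\prod_{\pi}F_L\big(s_{\pi(1)}-s_{\pi(0)},\dots,s_{\pi(L)}-s_{\pi(L-1)}\big)=0, \tag{3.3}$$

where $\pi$ ranges over all permutations. The product is symmetric, so it equals a rational polynomial $G_L$ in the first $L+1$ power sums.

By Newton's identities, each $w\in\mathbb R^{N+1}$ is the vector of the first $N+1$ power sums of a unique multiset $\mu(w)$ of $N+1$ complex numbers. We call these the *stones*. They are the roots of a monic polynomial $\chi_w$ whose coefficients are rational polynomials in $w$. Put $v(x)=(x,x^2,\dots,x^{N+1})$ and

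$$R_0(w)=G_N(w)^2,\qquad R_1(x,w)=\chi_w(x)^2+G_{N-1}(w_1-x,\dots,w_N-x^N)^2. \tag{3.4}$$

If $R_1=0$, the *head* $x$ is at a stone. When the stones are real, $R_0=0$ means that they form a legal multiset, and $R_1=0$ means that the head is at a stone and the other $N$ stones form a legal multiset.

Consider the system

$$\dot x=2u-1,\qquad \dot w=u\,v'(x),\qquad \dot z=(1-u)R_0(w)+uR_1(x,w). \tag{3.5}$$

Let $s_0=-31\Lambda/3$, and let $s_0<s_1<\dots<s_N$ have the initial blocks as their gaps. These numbers are negative. The initial state and the horizon are

$$x(0)=s_0,\quad w(0)=\sum_{i=0}^Nv(s_i),\quad z(0)=0,\qquad \tau=s_0-2\sum_{i=0}^Ns_i. \tag{3.6}$$

By the remarks after Definition 3.1, $\tau$ is a positive rational number independent of $a$. Every trajectory satisfies

$$t=\tau+2w_1(t)-x(t). \tag{3.7}$$

The cost is $z(\tau)+|w(\tau)|^2$, which is nonnegative for all relaxed controls.

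Given a code $g_1,g_2,\dots$ of a timed run of finite duration, put $s_j=s_0+g_1+\dots+g_j$. Then

$$s_\infty:=\lim_j s_j=\Lambda\,(\text{duration}-31/3). \tag{3.8}$$

The *switching law* of the code is the following: for $j=1,2,\dots$, use

$$u=1\ \text{ for time }\ s_{j+N}-s_{j-1},\qquad\text{then }\ u=0\ \text{ for time }\ s_{j+N}-s_j. \tag{3.9}$$

**Proposition 3.3:** If the duration is $31/3$, the switching law is an ordinary control on $[0,\tau]$ with cost zero. If the duration is smaller, it extends to a relaxed control with cost zero.

**Proof:** On the $j$th arc with $u=1$, the vector $w-v(x)$ is constant and the stones are $s_j,\dots,s_{j+N-1}$ and $x$. On the next arc they are $s_j,\dots,s_{j+N}$. In both cases the gaps between the resting stones form a forward window, so $\dot z=0$.

By (3.7), the arcs accumulate at the time $t_1=\tau+(2N+1)s_\infty\le\tau$. At that time $x=s_\infty$ and $w=(N+1)v(x)$. If $s_\infty=0$ we are done. Otherwise put $u=(N+1)/(2N+1)$ on $[t_1,\tau]$. Then $\dot x=1/(2N+1)$, and the relation $w=(N+1)v(x)$ persists. Hence $R_0=R_1=0$ on this interval, and $w(\tau)=0$. □

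We now prove the converse, with no regularity assumed of the control.

**Proposition 3.4:** Let $u$ be a relaxed control with cost zero. Then $u$ begins with the entire switching law of a code of a timed run from $\xi^0$. If $u$ is ordinary, the run has duration $31/3$ and its switching law fills $[0,\tau)$.

**Proof:** Let $E_i$ be the set of times at which $R_i=0$. These sets are closed. For almost every $t$, $u(t)>0$ implies $t\in E_1$, and $u(t)<1$ implies $t\in E_0$. Hence $E_0\cup E_1=[0,\tau]$. Write $\mu(t)=\mu(w(t))$.

*Step 1: stones away from the head do not move.* Let $\zeta\ne x(t_0)$ be a stone at time $t_0$. Choose a closed disc $\Delta$ about $\zeta$ that contains neither $x(t_0)$ nor a stone different from $\zeta$. The power sums of the stones in $\Delta$,

$$H_j(w)=\frac1{2\pi i}\oint_{\partial\Delta}y^j\,\frac{\chi_w'(y)}{\chi_w(y)}\,dy,\qquad j\ge0,$$

are smooth near $w(t_0)$. For almost every $t$ near $t_0$,

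$$\frac{d}{dt}H_j(w(t))=u(t)\,DH_j(w(t))\,v'(x(t)). \tag{3.10}$$

If $u(t)>0$, then $x(t)$ is a stone outside $\Delta$. The curve $s\mapsto w(t)-v(x(t))+v(s)$ moves only that stone, so $H_j$ is constant along it near $s=x(t)$. Thus (3.10) vanishes almost everywhere, and the stones in $\Delta$ are constant near $t_0$.

It follows that the set of times at which a given nonreal number is a stone is both open and closed. Since the initial stones are real, all stones are always real.

*Step 2: switching at regular times.* Call $t$ *singular* if some stone has multiplicity at least $N$, and *regular* otherwise. The singular times form a closed set that contains $\tau$ but not $0$.

Let $t_0$ be regular. If $t_0\notin E_0$, then $u=1$ a.e. nearby. If $t_0\notin E_1$, then $u=0$ a.e. nearby. Suppose that $t_0\in E_0\cap E_1$. Then the stones are distinct, and removing the one at the head leaves a legal multiset $\mu'$.

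That stone must be the smallest or the largest. Otherwise its removal would merge two gaps into one exceeding every other gap by a factor greater than $2/1.4>1.4$, contrary to Proposition 3.1(b).

By Step 1, for $t$ near $t_0$ the multiset $\mu(t)$ consists of $\mu'$ and one further stone $s(t)$. For such $t$, we have $t\in E_1$ exactly when $s(t)=x(t)$. Moreover $\dot s=\dot w_1=u$, so

$$\frac{d}{dt}(s-x)=1-u\ge0. \tag{3.11}$$

Near $t_0$, therefore, $E_1$ is an interval, $u=1$ a.e. on it, and $u=0$ a.e. off it.

We conclude that on the regular set $u$ takes only the values $0$ and $1$, with locally finitely many switches. Each switch lies in $E_0\cap E_1$, so it occurs with the head at an extreme stone.

*Step 3: intervals of regular times.* Consider a component of the regular set. On any arc of constant control in it, at least $N$ distinct stones are at rest, so the ends of the arc are regular. Hence switches accumulate at each singular end of the component.

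Between two switches, an arc with $u=0$ moves the head to the left from one extreme stone to another, and so from the largest to the smallest. An arc with $u=1$ between two such arcs picks up the smallest stone and leaves it as the largest. The multisets on successive arcs with $u=0$ are therefore $\{s_j,\dots,s_{j+N}\}$ for a single increasing sequence $\{s_j\}$. This sequence is bounded, and any $N$ consecutive gaps in it form a window.

If both ends of the component were singular, the gap sequence would be two-sided and summable, contrary to Proposition 3.2(b). So the regular set is a single interval $[0,t_1)$.

The first arc has $u=1$, because a head moving left from $s_0$ would never meet a stone and could never switch. The gap sequence thus begins with the initial blocks, and by Proposition 3.2(a) it is a code. On $[0,t_1)$ the control is its switching law, and $\mu(t_1)$ is collapsed at $s_\infty$.

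*Step 4: after the collapse.* All times in $[t_1,\tau]$ are singular, so on this interval $t\in E_0$ exactly when $\mu(t)$ is collapsed. Both endpoints belong to $E_0$. On a component of $[t_1,\tau]\setminus E_0$ we would have $u=1$, so exactly one stone would move, by a positive distance. The stones could not then be collapsed at both ends of the component.

Hence they are collapsed throughout $[t_1,\tau]$, at the point $s=w_1/(N+1)$. On $E_1\cap[t_1,\tau]$ we have $x=s$. The derivatives of these Lipschitz functions agree almost everywhere on that set, which gives $2u-1=u/(N+1)$.

This is impossible for $u\in\{0,1\}$. An ordinary control therefore vanishes a.e. on $[t_1,\tau]$, and $w(t_1)=w(\tau)=0$. Thus $s_\infty=0$, and the conclusion follows from (3.7) and (3.8). □

**Theorem 3.1:** Let $C\subset I^d\times\mathcal N$ be effectively closed. There are strictly lower triangular rational $n\times n$ matrices $A_0,A_1$, a vector $c\in\mathbb Q^n$, and a polynomial map $\gamma:\mathbb R^d\to\mathbb R^n$ with rational coefficients and $\gamma_1>0$, such that:

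a) the family $\{P(\gamma(a))\}_{a\in I^d}$ represents $C$;

b) an ordinary control is optimal for $P(\gamma(a))$ if and only if it steers $\gamma(a)/\gamma_1(a)$ to $(1,0,\dots,0)$;

c) each optimal control is, by itself, a connected component of the set of optimal relaxed controls in the weak\* topology.

**Proof:** Give $x$ weight $1$ and $w_j$ weight $j$. In either mode of (3.5), differentiation lowers the weighted degree of a polynomial in $(x,w)$. Let $X$ list the monomials in $(x,w)$ by increasing weighted degree, up to the largest degree of $R_0$, $R_1$ and $|w|^2$, and then list $z$. After rescaling time by $\tau$, we have $\dot X=A_uX$ with strictly lower triangular rational $A_0,A_1$. The cost is a rational linear form in $X(1)$.

The first entry of $X(0)$ is $1$. Multiplying $X(0)$ by a high power of $\prod_i(1+a_i^2)$ gives a polynomial map $\gamma(a)$, and multiplies the cost by a positive number. So it suffices to study (3.5).

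a) A timed run of duration $10$ always exists. By Proposition 3.3 and the density of ordinary controls, the infimum is zero. By Propositions 2.1, 2.2, 3.3 and 3.4, it is attained exactly when $C_a\neq\emptyset$.

It remains to recover the run from an optimal control. Both arcs of the $j$th pair in (3.9) have length at least $g_{j+1}\ge(9/10)^{j+1}$. Suppose an arc with value $i$ starts at a time $t'$ already computed, and let $\delta$ be a known lower bound for the length of the next arc. The equation $\int_{t'}^t|u-i|=\delta/2$ has a unique solution, which exceeds the next switching time by $\delta/2$. Its left side is monotone and computable from $u$, so that switching time is computable.

The difference of the two lengths in (3.9) is $g_j$. The gaps determine the edges, and Propositions 2.1 and 2.2 then give an element of $C_a$.

b) By (3.7), the cost vanishes exactly when $(x,w,z)(\tau)=0$.

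c) Fix $a$, and let $\mathcal S$ be the set of optimal relaxed controls. By Proposition 3.4, each member begins with the switching law of a code. A code is determined by its edges and the signs of its slacks, so the first $2j$ arcs have only finitely many possibilities.

Agreement with a given step function on a given interval is a weak\* closed condition. These possibilities therefore partition $\mathcal S$ into finitely many closed, hence relatively open, sets. For an ordinary optimal control $\hat u$ the arcs fill $[0,\tau)$, so the sets containing $\hat u$, for $j=1,2,\dots$, intersect in $\{\hat u\}$. □

**Remark:** The polynomial system (3.5) has $16d+49$ state variables, whatever the set $C$. The dimension $n$ of its linearization is much larger.

## 4. Linear-Quadratic Problems

The problems of Section 3 may have extremals that are not optimal. With a larger control set we can exclude these, by a simpler construction that is closer to [11, 12].

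**Theorem 4.1:** Every effectively closed $C\subset I^d\times\mathcal N$ is represented by a family with the following rational data: a fixed linear time-invariant system, a fixed convex quadratic cost depending only on the state, a fixed finite union of polytopes $\Omega$, and an initial state that is affine in $a$. In this family, every ordinary control satisfying the Maximum Principle is optimal.

**Proof:** Take the machine of Proposition 2.1 with its idle loop. Divide each edge $e$ into three, carrying the maps $(\mathrm{id},\mathrm{id},T_e)$ and the factors $(1,1,\lambda_e)$. Durations are tripled. The new graph has no loops, and at most one edge joins any two vertices.

Let $y$ have a component $y_q=(\rho_q,\zeta_q)\in\mathbb R\times\mathbb R^D$ for each vertex $q$, and let $\Gamma=\{(\rho,\zeta)\mid\|\zeta\|_\infty\le\rho\le1\}$. For an edge $e$ from $q$ to $q'$, let $\Omega_e$ be the polytope of pairs $(p,v)$ such that

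$$p_q,\,p_{q'}\in\Gamma,\qquad v_q=-(1,\theta),\quad v_{q'}=\lambda_e(1,T_e\theta)\quad\text{for some }\theta\in I^D, \tag{4.1}$$

with all other components zero. These polytopes are disjoint. Let $\Omega$ be their union. With the control $u=(p,v)$, consider

$$\dot y=v,\qquad\dot z=y-p,\qquad f(u)=\int_0^{31}|z|^2\,dt+|y(31)|^2. \tag{4.2}$$

Initially $y_{q_0}=(1,a,-1,-1)$, and all other state components vanish.

Suppose that $u$ is ordinary and $f(u)=0$. Then $p=y$ a.e., so every $y_q$ stays in $\Gamma$. Assume that at time $t'$ the only nonzero component is $y_q=r(1,\xi)$, and let $t''$ be the first later time with $\rho_q=0$.

On $(t',t'')$ the edge in use is incident to $q$. An incoming edge cannot be used on a set of positive measure, since the value of $\rho$ at its source would become negative. The values of $\rho$ at the ends of the outgoing edges are nondecreasing, and at most one of them can be positive. Hence a single outgoing edge $e$ is used.

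Integration gives $t''=t'+r$. At that time the only nonzero component is $\lambda_er(1,T_e\xi)$, which lies in $\Gamma$. By induction we obtain a timed run, and $y=0$ at the limit of the switching times. Afterwards $y$ remains zero, because $\sum_q\rho_q$ is nonincreasing. Since $v\ne0$ on $\Omega$, that limit must be $31$. Thus the run, before subdivision, has duration $31/3$. Its edges can be computed successively from $u$, because the length of each step is known in advance and the polytopes are disjoint.

Conversely, a timed run of duration at most $31/3$ defines a control, with $p=y$ and $\theta=\xi$ on each step, that brings $y$ to zero by time $31$. If the duration is $31/3$, this control is ordinary and has cost zero. Otherwise continue with the control $0$. It lies in $\operatorname{co}\Omega$, as one sees by averaging over the three idle edges with $p=0$ and $\theta=0$. Hence the infimum is always zero, and the family represents $C$.

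Finally, the Maximum Principle states that $\Theta(u)=0$, where $\Theta$ is the optimality function of [1, Proposition 4.5]. In the present case, convexity of $f$ gives

$$\Theta(u)=\inf\{\langle\nabla f(u),u'-u\rangle\mid u'\text{ ordinary}\}\le\inf f-f(u)=-f(u). \tag{4.3}$$

So $\Theta(u)=0$ implies that $u$ is optimal. □

## 5. Existence and Accumulation Points

We now apply Theorems 3.1 and 4.1 to a single universal set. Let $O_1,O_2,\dots$ list the basic open subsets of $I\times\mathcal N$. Let $J_k$ be the set of $b\in(0,1)$ for which the fractional part of $4^{k-1}b$ exceeds $1/3$. Define $C\subset I^2\times\mathcal N$ by removing all $(a,b,\alpha)$ such that, for some $k$,

$$b\in J_k\ \text{ and }\ (a,\alpha)\in O_k,\qquad\text{or}\qquad -\tfrac1k<b<-\tfrac1{k+1}\ \text{ and }\ \alpha\notin K_k. \tag{5.1}$$

This set is effectively closed. If $b=\sum_k\delta_k4^{-k}$ with $\delta_k\in\{0,2\}$, then $b\in J_k$ exactly when $\delta_k=2$. Hence every closed subset of $I\times\mathcal N$ is the section of $C$ at some $b$. Also, $C_{(0,b_k)}=K_k$ for $b_k=-2/(2k+1)$.

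Below, $\{P_{a,b}\}$ denotes either the switched family or the linear-quadratic family representing this set. In each case only the initial state depends on $(a,b)$.

**Theorem 5.1:** For either system the following hold.

a) As $b$ ranges over $I$, the sets $\{a\in I\mid P_{a,b}\text{ has an optimal control}\}$ are exactly the analytic subsets of $I$. The set of all initial states with an optimal control is analytic and not Borel.

b) The set of rational initial states with an optimal control is $\Sigma^1_1$-complete.

For the switched system, moreover:

c) The set of states reached at time $1$ from $(1,0,\dots,0)$ by $\dot X=-A_{u(t)}X$, $u(t)\in\{0,1\}$, is not Borel.

**Proof:** a) The first assertion follows from Definition 2.1 and the choice of $C$. The pairs consisting of an initial state and an optimal control for it form a closed subset of a complete separable metric space, so their projection is analytic. It is not Borel because, by (F1), it has a non-Borel preimage under a polynomial curve.

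b) An optimal control exists exactly when there is a minimizing sequence of rational step controls with $\|u_{j+1}-u_j\|_1\le2^{-j}$. This is a $\Sigma^1_1$ condition. The problem $P_{0,b_k}$ has an optimal control exactly when $K_k\ne\emptyset$, so completeness follows from (F2).

c) By Theorem 3.1(b) and time reversal, $P_{a,b}$ has an optimal control exactly when $\gamma(a,b)/\gamma_1(a,b)$ belongs to the reachable set. Now apply (a). □

**Definition 5.1:** A sequence of ordinary controls is *successful* if it is minimizing and relatively compact in $L_1$. For fixed $b$, an *algorithm* is any sequence of Borel maps $(a,\omega)\mapsto u_i(a,\omega)$ into the ordinary controls, where $\omega$ is a uniform random seed in $[0,1]$. □

This definition allows an algorithm exact access to the data and any Borel operation at each iteration.

**Proposition 5.1:** a) In the switched family, a minimizing sequence with $\|u_{i+1}-u_i\|_1\to0$ that has an accumulation point converges, and is therefore successful.

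b) In the linear-quadratic family, a relatively compact sequence whose accumulation points all satisfy the Maximum Principle is successful.

**Proof:** a) The metric $\max_t|\int_0^t(u-u')|$ induces the weak\* topology on the relaxed controls, and is dominated by the $L_1$ distance. In a compact metric space, the accumulation points of a sequence whose steps tend to zero form a connected set. Here that set consists of optimal relaxed controls and contains an ordinary one, $\hat u$. By Theorem 3.1(c), $u_i\to\hat u$ weak\*. Since $|u_i-\hat u|=u_i+\hat u-2u_i\hat u$, the convergence holds in $L_1$.

b) By Theorem 4.1 all accumulation points are optimal, so the costs tend to zero. □

**Theorem 5.2:** For either family the following hold.

a) There is a $b$ such that $P_{a,b}$ has an optimal control for every $a\in I$, while every algorithm has probability of success zero at uncountably many $a$.

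b) There is a rational pair $(a,b)$ such that $P_{a,b}$ has optimal controls, none of them is hyperarithmetical, and no computable sequence is successful.

In the switched family, any of these unsuccessful sequences that is minimizing and has steps tending to zero has no accumulation point.

**Proof:** We first describe how to select an accumulation point of a successful sequence. Let $\varphi_1,\varphi_2,\dots$ list the rational step functions. Define $k_j$ recursively as the least index such that infinitely many terms satisfy

$$\|u_i-\varphi_{k_l}\|_1<2^{-l}\quad\text{for all }l\le j. \tag{5.2}$$

Such an index exists by relative compactness. The functions $\varphi_{k_j}$ converge to an accumulation point $\hat u$, which is an optimal control.

a) Take $S_0,S_1$ from (F1). Write $S_i$ as the projection of a closed subset of $I\times\{\alpha\mid\alpha_1=i\}$. Choose $b$ so that the section of $C$ at $b$ is the union of these two closed sets. Then every $P_{a,b}$ has an optimal control.

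For a given algorithm, the set of $(a,\omega)$ at which it succeeds is Borel, because both total boundedness and convergence of the costs are Borel conditions. On this set the selection $\hat u(a,\omega)$ is Borel.

Let $Z_i$ be the set of $a$ for which, with positive probability, the algorithm succeeds and the first term of $\Psi(\hat u(a,\omega))$ is $i$. By Fubini's theorem $Z_i$ is Borel, and by construction $Z_i\subset S_i$. The probability of success is zero on $Y=I\setminus(Z_0\cup Z_1)$. If $Y$ were countable, the Borel set $Z=Z_0\cup(Y\cap S_0)$ would contradict (F1).

b) Take $(a,b)=(0,b_k)$, where $K_k$ is nonempty and has no hyperarithmetical member. Every optimal control computes a member of $K_k$, so none is hyperarithmetical. For a computable successful sequence, however, (5.2) would define an arithmetical optimal control.

The last assertion follows from Proposition 5.1(a). □

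**Remark:** The condition on the steps is needed in the last assertion. For all pairs $(k,j)$ in parallel, search for one rational step control within distance $2/j$ of $\varphi_k$ and with cost less than $1/(k+j)$. List these controls as they are found. For rational $(a,b)$ this gives a computable minimizing sequence that accumulates at every optimal control. In the instance of part (b), none of its computable subsequences converges.

## 6. Conclusions

For two-mode switched linear systems of sufficiently large dimension, the existence of an optimal control admits no Borel criterion and no arithmetical one. Nor does any Borel algorithm produce a relatively compact minimizing sequence whenever a solution exists. Our initial states lie on a set of low dimension, and we make no claim about generic problems or small systems. A convergence theory for global minimization that covers this whole class, and does not restrict itself to exhaustive search, must work with relaxed controls or, as proposed in [1], with the sequences themselves.
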